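\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{probl}{Problem}
\newtheorem{form}{Formulation}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\MUL}{MUL}

\title{A constant-factor approximation for the most parsimonious gene tree inside a species tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gene tree has to explain the sequences of the genes, and it has to fit into the history of their species. Since the work of Goodman et al.\ in 1979, parsimony combines the two demands by adding a reconciliation cost to the parsimony score. We give deterministic polynomial-time constant-factor approximations for minimizing this sum over all gene trees, for every binary species tree and every metric on the sequences. The reconciliation cost is either deep coalescence, with arbitrary non-negative costs on the branches, or duplication and loss, with two positive costs of bounded ratio. For binary species networks in which every lineage is charged, we obtain a factor $O(k+1)$ at level $k$, and a factor $O(2^r)$ at fixed reticulation depth $r$. These factors carry over to deep coalescence on tree-child networks if branch costs are at most one and any two genes are at distance at least one. All results rest on one rounding theorem: the flow relaxation of the directed Steiner tree problem has a constant integrality gap on the product of a rooted tree and a metric space. Our constants are very large.
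\end{abstract}

\section{Introduction}\label{sec:1}
The history of a gene family need not agree with the history of the species which carry it. Incomplete lineage sorting (ILS) lets several gene lineages pass through one branch of the species tree. Duplications and losses create and remove lineages, and hybridization offers them more than one route to the root. A single alignment is often too short to resolve a gene tree, so it is common to use a known species phylogeny as further evidence.

Goodman et al.~\cite{goodman} turned this idea into a parsimony criterion: choose the gene tree which minimizes the number of substitutions plus the number of duplications and losses needed to fit it into the species tree. For ILS the corresponding reconciliation cost is the number of extra lineages, or \emph{deep coalescence} cost~\cite{maddison,yu}. We call the two resulting problems the \emph{Duplication-Loss Parsimony Problem} (DLP) and the \emph{Deep Coalescence Parsimony Problem} (DCP). Existing methods for joint criteria of this kind search the space of gene trees heuristically~\cite{treefix,generax}, or optimize over the trees assembled from a sample of clades~\cite{tera}. We know of no earlier approximation guarantee for either problem. Repeating each column of an alignment polynomially often makes the reconciliation cost negligible. Hence, both problems inherit the APX-hardness of maximum parsimony~\cite{trevisan}, and a constant factor is the best type of guarantee one can hope for.

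Our starting point is the \emph{parental parsimony problem} (PPS) of van Iersel, Jones and Scornavacca~\cite{ijs}. It scores one character on a network and models ILS by a hard rule: additional lineages are free if reticulations provide them, and forbidden otherwise. Frohn~\cite{frohn} studies the approximation of the PPS on binary, tree-child networks of reticulation depth one, through a subproblem in which several lineages descend one tree. He asks how to treat whole alignments, general metrics and deeper networks. For alignments, results are known when the gene tree must be displayed by the network, so that there is no ILS. That problem is NP-hard at level one~\cite{kelk}, and has a $(k+1)$-approximation at level $k$~\cite{docker}. Here we treat alignments, metrics and ILS together, with a price on lineages in place of the hard rule. We do not claim an approximation of the PPS itself.

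We prove the following for every metric on the sequences, including Hamming distance, edit distance and metric substitution matrices.
\begin{enumerate}
\item On binary species trees, the DCP has a constant-factor approximation for arbitrary non-negative branch costs (Theorem~\ref{thm:dcp}).
\item On binary species trees, the DLP with duplication cost $c_D>0$ and loss cost $c_L>0$ has an approximation of factor $O(\max\{c_D/c_L,c_L/c_D\})$ (Theorem~\ref{thm:dlp}). For unit costs this is a constant.
\item On binary networks, the variant of the DCP which charges every lineage has an $O(k+1)$-approximation at level $k$, and an $O(2^r)$-approximation at fixed reticulation depth $r$. The same holds for the DCP on binary, tree-child networks if branch costs are at most one and any two genes are at distance at least one (Theorem~\ref{thm:net}).
\end{enumerate}

A gene history is a directed Steiner tree in the product of the species phylogeny and the space of sequences. In general digraphs the flow relaxation of the directed Steiner tree problem has a polynomial integrality gap~\cite{li}. We show that the gap is constant on the product of a rooted tree and a metric space (Theorem~\ref{thm:round}). The usual way to handle a general metric, for example in metric labeling~\cite{kt}, is to embed it into random trees, which loses a logarithmic factor~\cite{frt}. We use no embedding.

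The closest algorithmic work concerns the product of a \emph{path} and a metric space, which models content distribution over time~\cite{chm,bkkr,kk}. Bar-Yehuda et al.~\cite{bkkr} obtain a logarithmic factor for general metrics and a constant factor for grids. From these papers we take the idea of charging empty balls in space and time, and from Kantor and Kutten~\cite{kk} the idea of arranging such balls in a forest. We also use median times of a fractional solution, as in inventory routing~\cite{ns,bo}, the moats of Goemans and Williamson~\cite{gw}, and the lifted labelings of Wang, Jiang and Lawler~\cite{wjl}. The new difficulty is that time branches. Lineages in different branches cannot be merged, but they may share their whole fractional path higher up. Our charging argument handles this by using the flow on both sides of the median.

Section~\ref{sec:2} defines the problems and the relaxation. Section~\ref{sec:round} proves the rounding theorem. Sections~\ref{sec:dcp} and~\ref{sec:dlp} apply it to the DCP and the DLP, and Section~\ref{sec:net} to networks. Section~\ref{sec:end} lists open questions.

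\section{Preliminaries}\label{sec:2}
Let $N$ be a rooted, binary phylogenetic network with root $\rho$, whose edges point away from the root and whose leaves are the \emph{species}. A \emph{reticulation} is a vertex with two parents, and a \emph{species tree} is a network without reticulations. The \emph{reticulation depth} of $N$ is the largest number of reticulations on a directed path. Its \emph{level} is the largest number of reticulations in a biconnected component. It is \emph{tree-child} if every inner vertex has a child which is not a reticulation.

Let $\Gamma$ be a set of $n$ genes. Every gene belongs to one species, and every species has at least one gene. A map $C$ assigns to each gene a \emph{state} in a metric space with distance $d$. A state can be an entire sequence. We write $X=C(\Gamma)$ for the set of observed states. Our algorithms only need the distances within $X$, which we assume to be rational.

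A \emph{gene history} in $N$ is a triple $H=(G,C',\mu)$ of the following kind.
\begin{itemize}
\item $G$ is a rooted tree with leaf set $\Gamma$ whose inner vertices have one or two children.
\item $C'$ extends $C$ to $V(G)$. Its values may lie anywhere in the metric space.
\item $\mu:V(G)\to V(N)$ maps each gene to its species and the root to $\rho$. It maps each edge of $G$ to a single vertex or to an edge of $N$, preserving the direction.
\end{itemize}
Suppressing the vertices with one child gives the gene tree. We put
\[
\score(H)=\sum_{(g,g')\in E(G)}d(C'(g),C'(g')),
\]
and write $n_e(H)$ for the number of edges of $G$ mapped to $e\in E(N)$, that is, the number of lineages in branch $e$.

In a species tree, we call an inner vertex $g$ of $G$ a \emph{duplication} if it has two children, both mapped to $\mu(g)$. It is a \emph{speciation} if it has two children, mapped to the two children of $\mu(g)$. It is a \emph{loss} if it has one child, mapped to a child of $\mu(g)$. A \emph{DL-history} is a gene history in which every inner vertex has one of these three types.

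\begin{probl}
Given $N$, $\Gamma$, $C$ and rational costs $\alpha_e\ge0$, $e\in E(N)$, or $c_D,c_L>0$, we call
\begin{enumerate}
\item finding a gene history $H$ which minimizes $\score(H)+\sum_e\alpha_e\max\{n_e(H)-1,0\}$ the \emph{Deep Coalescence Parsimony Problem} (DCP);
\item finding a gene history $H$ which minimizes $\score(H)+\sum_e\alpha_en_e(H)$ the \emph{Total Lineage Parsimony Problem} (TLP);
\item for a species tree $N$, finding a DL-history $H$ which minimizes $\score(H)$ plus $c_D$ per duplication plus $c_L$ per loss the \emph{Duplication-Loss Parsimony Problem} (DLP).
\end{enumerate}
\end{probl}

We write $\OPT$ for the optimal value of the problem at hand. A labeling of a rooted tree is \emph{lifted} if every inner vertex copies the label of one of its children. Its \emph{length} is the sum of the distances along the edges.

\begin{lem}[Wang, Jiang and Lawler~\cite{wjl}]\label{lem:lift}
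For every labeling of a rooted tree of out-degree at most two by points of a metric space, there is a lifted labeling with the same leaf labels and at most twice the length.
\end{lem}
\begin{proof}
Let every inner vertex copy a uniformly random child. At a vertex with two children, the lifted labeling pays at most the original length of the two copy paths through these children. An edge is counted for its $j$-th branching vertex above, $j=1,2,\dots$, with probability at most $2^{1-j}$. Hence, it is counted at most twice in expectation.
\end{proof}

The digraph $N\times X$ has a \emph{node} $(v,z)$ for all $v\in V(N)$ and $z\in X$. We call $v$ its \emph{layer} and $z$ its \emph{label}. There are \emph{horizontal} arcs $(v,z)\to(v,z')$ of length $d(z,z')$. For each edge $e=(u,v)$ there are \emph{vertical} arcs $(v,z)\to(u,z)$ of length $\alpha_e$, which point towards the root. Given a set $K$ of \emph{terminals} and a \emph{goal} $o=(\rho,z_0)$, an arc set is \emph{feasible} if it contains a path from each terminal to $o$. Writing $c_a$ for the length of arc $a$, we have the following relaxation, which can be solved in polynomial time.

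\begin{form}\label{form:flow}
\begin{align*}
\min\quad&\sum_ac_ay_a\\
\text{s.t.}\quad&\text{the capacities $y$ support a unit flow from $x$ to $o$}&&\forall\,x\in K,\\
&y_a\ge0&&\forall\,a.
\end{align*}
\end{form}

Unless stated otherwise, the terminals are the nodes $(v,C(g))$ for all genes $g$, where $v$ is the species of $g$.

\begin{prop}\label{prop:arcs}
Let $z_0\in X$ be arbitrary.
\begin{enumerate}
\item For every gene history $H$ there is a feasible arc set with horizontal length at most $3\score(H)$ and at most $n_e(H)$ vertical arcs on each edge $e$.
\item From a feasible arc set we can compute a gene history $H$ such that $\score(H)$ is at most its horizontal length and $n_e(H)$ is at most its number of vertical arcs on $e$.
\end{enumerate}
\end{prop}
\begin{proof}
For the first part, apply Lemma~\ref{lem:lift} and draw the lifted history in $N\times X$. Join the state of its root to $z_0$. Both states are observed, so this costs at most $\score(H)$. For the second part, take a minimal feasible subset, which is a tree directed towards $o$. Attach each gene to its terminal, and resolve vertices with more than two children by edges of length zero.
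\end{proof}

\section{A constant-factor rounding algorithm for the product of a rooted tree and a metric space}\label{sec:round}
In this section $T$ is a rooted tree of arbitrary degrees, $X$ is any finite metric space, and the terminals are arbitrary nodes of $T\times X$. For Section~\ref{sec:dlp} we also allow some vertical arcs to be declared \emph{free}, which sets their length to zero. The tail of a free arc is called an \emph{anchor}. We fix a solution $y$ to Formulation~\ref{form:flow} of cost $L$.

The algorithm has three steps. It first selects well-separated nodes, called peaks, each of which has a short path to something selected earlier. Buying all these paths could charge the same arcs once for every distance scale. So the algorithm next partitions the peaks into groups of nearly equal height. Finally it joins the peaks of each group by horizontal trees, and buys only one path per tree.

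Until Subsection~\ref{sec:unit} we consider \emph{unit instances}. Here every edge of $T$ has length one, $X$ is the vertex set of a connected graph with edges of length one, and horizontal arcs exist only along these edges. We extend $T$ above its root by an infinite path, the \emph{stem}, and declare the vertical arcs of the stem with label $z_0$ free. Only a polynomial part of the stem will be used.

The \emph{height} $h(u)$ of a node $u$ increases by one along each vertical arc and is constant on each layer. We write $u\preceq u'$, and say that $u'$ is \emph{above} $u$, if the layer of $u'$ is equal to the layer of $u$ or is an ancestor of it. Two nodes above a common node are comparable. We write $d(u,u')$ for the distance of the labels, and $\delta(u,u')$ for $d(u,u')$ plus the distance of the layers in $T$. Then, $\delta$ is a metric. If $u\preceq u'$, there is a directed path of length $\delta(u,u')$ from $u$ to $u'$.

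Decomposing the flow of a terminal $x$ gives a random simple path $\pi_x$ from $x$ to $o$ which contains each arc $a$ with probability at most $y_a$. We continue $\pi_x$ up the stem. For a node set $U$, let $y(U)$ be the total capacity of the non-free arcs with tail in $U$.

\subsection{Selecting peaks}
Put $\beta=2000$. The \emph{scales} are $1,2,4,\dots,s_{\max}$, where $s_{\max}$ is the least power of two which exceeds both the diameter of $X$ and the depth of $T$. For a terminal $x$ and a scale $s$, let $\med(x,s)$ be the least height $h$ such that, with probability at least $1/2$, the path $\pi_x$ visits a node $u$ with $h(u)\le h$ and $d(x,u)\ge s$. If there is no such height, then $\med(x,s)=\infty$.

The \emph{candidate} $(x,s)$ is placed above $x$ and has the label of $x$. If $\med(x,s)\le h(x)+2s$, it is \emph{mobile} and is placed at height $\med(x,s)$. Otherwise, it is \emph{stationary} and is placed at height $h(x)+s$. Since $\med(x,s)$ is non-decreasing in $s$, the candidate $(x,2s)$ is above $(x,s)$. If $(x,s)$ is stationary, then $(x,2s)$ has height at least $h(x)+2s$.

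We scan the candidates by decreasing height, and by decreasing scale in case of ties. We maintain a set of \emph{targets}, which initially consists of the anchors. A candidate $c=(x,s)$ is treated as follows.
\begin{enumerate}
\item If some target $u\succeq c$ has $\delta(c,u)\le\beta s$, then $c$ is skipped and $u$ is the target \emph{of} $c$. This applies whenever $s=s_{\max}$, because then $c$ lies on the stem.
\item Otherwise, $c$ is \emph{selected} and becomes its own target. Its \emph{exit path} runs vertically to $(x,2s)$, which has been scanned already, and then along a shortest path to the target of $(x,2s)$. The exit path has length at most $4s+2\beta s\le3\beta s$.
\item If $c$ is selected and stationary, we buy its exit path, and all nodes of this path become targets. If $c$ is selected and mobile, we call it a \emph{peak} and buy nothing yet.
\end{enumerate}

\begin{lem}\label{lem:stat}
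The exit paths of the selected stationary candidates have total length at most $6\beta L$.
\end{lem}
\begin{proof}
For such a candidate $c=(x,s)$, let
\[
W_c=\{u\succeq c\,:\,h(u)<h(c)+s,\ d(c,u)<s\}.
\]
With probability at least $1/2$, the path $\pi_x$ uses $s$ vertical arcs with tails in $W_c$. None is free, because $c$ was not skipped. Hence, $y(W_c)\ge s/2$, and it suffices to show that these sets are disjoint.

Suppose $u\in W_c\cap W_{c'}$, where $c'$ has scale $s'$ and is scanned before $c$. The node of height $h(c')+s'$ vertically above $c'$ is a target. It is above $u$ and within distance $2s+2s'$ of $c$. Thus, $2s+2s'>\beta s$, and so $s'\ge8s$. On the other hand, $(x,2s)$ is above $u$ and strictly higher than $u$, so it is scanned before $c'$. Its target is above $c'$ and within distance $2s'+4s+2\beta s\le\beta s'$ of $c'$. Then, $c'$ would have been skipped.
\end{proof}

For a peak $p$ we write $x_p$ for its terminal and $s_p$ for its scale, and we put
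\[
U_p=\{u\succeq p\,:\,\delta(p,u)<2s_p\}.
\]

\begin{lem}\label{lem:peak}
Peaks have the following properties.
\begin{description}
\item[(P1)] If two distinct peaks $p,p'$ are comparable and $p$ is scanned later, then $p\preceq p'$ and $\delta(p,p')>\beta s_p$.
\item[(P2)] We have $h(p)-h(x_p)\le2s_p$. With probability at least $1/2$, the path $\pi_{x_p}$ visits a node $u\preceq p$ with $d(p,u)\ge s_p$.
\item[(P3)] We have $y(U_p)\ge s_p/2$.
\end{description}
\end{lem}
\begin{proof}
(P1) and (P2) hold by construction. By the minimality of $\med(x_p,s_p)$, with probability at least $1/2$ the first node of $\pi_{x_p}$ in the layer of $p$ is at distance less than $s_p$ from $p$. The path then uses at least $s_p$ arcs to leave $U_p$. They are not free, because $U_p$ contains no anchor.
\end{proof}

\subsection{Grouping peaks}
We say that a peak $p$ \emph{$j$-covers} a node $u$ if $u\preceq p$ and $\delta(u,p)\le js_p$. If two distinct peaks $11$-cover the same node and $p'$ is scanned before $p$, then (P1) gives $\beta s_p<11(s_p+s_{p'})$. Hence,
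\begin{equation}\label{eq:chain}
p\preceq p'\qquad\text{and}\qquad s_{p'}\ge100\,s_p.
\end{equation}
So the peaks which $11$-cover a given node form a chain. The words \emph{smallest} and \emph{largest} always refer to the scale.

The \emph{parent} of a peak $p$ is the smallest peak other than $p$ which $10$-covers $p$, if there is one. By (P1), the parent is scanned before $p$. By~\eqref{eq:chain}, its scale is at least $100s_p$. Thus, the peaks form a forest, and summing a geometric series shows that every ancestor of $p$ in this forest $11$-covers $p$.

We form \emph{groups} from the roots of the forest downwards. A peak $p$ joins the group of its parent if $h(g)-h(p)\le72s_p$, where $g$ is the \emph{leader} of that group. Otherwise, or if $p$ has no parent, it becomes the leader of a new group. The leader $g$ is above all members $p$ of its group, and the \emph{depth} $D_p=h(g)-h(p)$ satisfies $D_p\le72s_p$.

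We call a peak $q$ \emph{finished for} a peak $p\succeq q$ if $h(p)-h(q)>72s_q$.

\begin{lem}\label{lem:two}
Let $P$ be a set of peaks which $7$-cover a common node, and let $p$ be the smallest. If $p$ is not finished for any member of $P$, then $P$ meets at most two groups.
\end{lem}
\begin{proof}
First, every $p'\in P\setminus\{p\}$ is an ancestor of $p$. Indeed, by~\eqref{eq:chain} the peak $p'$ $8$-covers $p$. Let $p''\ne p'$ be $p$ or an ancestor of $p$, with $s_{p''}\le s_{p'}$. Applying~\eqref{eq:chain} at the node $p$ gives $p''\preceq p'$ and
\[
\delta(p'',p')\le11s_{p''}+8s_{p'}\le10s_{p'}.
\]
So $p''$ has a parent of scale at most $s_{p'}$. Hence, the sequence of ancestors of $p$ reaches $p'$.

Now walk down the forest from the largest member of $P$ to $p$. All peaks on this walk have scale at least $s_p$ and height between $h(p)$ and $h(p)+72s_p$. Thus, once the walk meets a leader, all subsequent peaks join its group.
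\end{proof}

\subsection{Charging moats to the fractional solution}
A \emph{moat process} on a group consists of a partition of the group into \emph{components}, which gets coarser with time $t\ge0$, of non-decreasing radii $r_p=r_p(t)\in[0,t]$, and of finite \emph{lifetimes} $\tau_p\ge0$. We require the following at all times.
\begin{description}
\item[(M1)] The first-scanned member of a component, called its \emph{top}, is above all its members.
\item[(M2)] If $p$ and $p'$ lie in distinct components with comparable tops, then $d(p,p')>r_p+r_{p'}$.
\item[(M3)] While $t<\tau_p$, the peak $p$ is the top of its component, all radii in this component grow at rate one, and all its members $p'$ satisfy $d(p,p')+r_{p'}<s_p$.
\end{description}
The next proposition is the core of the analysis.

\begin{prop}\label{prop:moat}
Suppose that a moat process is given on every group. Then, summing over all peaks,
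\[
\sum_p\tau_p\le392L+2\sum_pD_p.
\]
If all components are singletons at all times, then $\sum_p\tau_p\le392L$.
\end{prop}
\begin{proof}
The \emph{ray} of a peak $p'$ is the set of nodes above $x_{p'}$ which have the label of $x_{p'}$. The \emph{moat} of a component is the set of nodes which, for some member $p'$, are within $\delta$-distance $r_{p'}$ of the ray of $p'$. No vertical arc leaves a moat. By (M2), distinct components with comparable tops have disjoint moats.

A \emph{moment} is a pair $(p,t)$ with $0\le t<\tau_p/2$. We bound the total duration $\frac12\sum_p\tau_p$ of all moments. Let $E(p,t)$ be the set of arcs which leave the moat of $p$ at time $t$ and whose tail $u$ satisfies $x_p\preceq u\preceq p$. By (M3), all labels in this moat are at distance less than $s_p$ from the label of $p$. Hence, by (P2),
\begin{equation}\label{eq:cross}
\sum_{a\in E(p,t)}y_a\ge\frac12,
\end{equation}
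and $p$ $3$-covers the tail of every arc in $E(p,t)$. These arcs are horizontal, so they are not free.

We call $(p,t)$ \emph{stale} if the tail of some arc in $E(p,t)$ is $7$-covered by a peak which is finished for $p$. Otherwise, we call it \emph{fresh}. Fresh moments are paid by the flow below $p$. Stale moments are mostly paid by the flow above a finished peak.

\medskip
\noindent\textbf{Claim 1:} \emph{the fresh moments have total duration at most $4L$.}

Fix an arc $a$ with tail $u$. The peaks $p$ which have a fresh moment with $a\in E(p,t)$ all $7$-cover $u$. By freshness, the smallest of them is not finished for any of the others. By Lemma~\ref{lem:two}, they lie in at most two groups.

Within one group, take such a moment $(p,t)$ and a member $p'$ of the component of $p$ whose ray is within distance $r_{p'}$ of $u$. From time $t$ on, the component containing $p'$ has $u$ in its moat and has its top above $u$. By disjointness, all moments of the group which use $a$ from time $t$ on belong to this component. During these moments $r_{p'}$ grows, and once it has grown by one, the head of $a$ is in the moat. So each group uses $a$ for a duration of at most one. The claim follows from~\eqref{eq:cross}.

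\medskip
For each stale moment $(p,t)$, choose a tail $u$ which makes it stale. Let $q_1$ be the \emph{largest} peak which $7$-covers $u$ and is finished for $p$. We call $(p,u)$ a \emph{sponsor} of $q_1$. Since $72s_{q_1}<h(p)-h(q_1)\le3s_p$, every $v\in U_{q_1}$ satisfies
\begin{equation}\label{eq:sponsor}
v\preceq p,\qquad h(v)<h(p),\qquad\delta(v,p)\le9s_{q_1}+3s_p\le4s_p.
\end{equation}
For each group separately, go through the peaks sponsored by its moments in order of decreasing scale. \emph{Keep} a peak $q$ if $U_q$ is disjoint from the corresponding sets of the peaks kept so far. Note that $q$ need not be a member of the group which keeps it.

\medskip
\noindent\textbf{Claim 2:} \emph{the sum of $s_q$, over all groups and all peaks $q$ they keep, is at most $4L$.}

By (P3), it suffices to show that, for each node $v$, at most two groups keep a peak $q$ with $v\in U_q$. From each such group take one sponsor $(p,u)$ of its peak $q$. By~\eqref{eq:sponsor}, all these peaks $p$ $4$-cover $v$. Let $p'$ be the smallest of them, and consider any other triple $p,u,q$.

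The peak $p'$ is above $q$ and strictly higher than $q$. So (P1) gives $\beta s_q<2s_q+4s_{p'}$, and hence $9s_q\le s_{p'}$. Therefore,
\[
\delta(u,p')\le7s_q+2s_q+4s_{p'}\le5s_{p'}.
\]
This means that $p'$ is larger than $q$ and $7$-covers $u$. By the choice of $q$, the peak $p'$ is not finished for $p$. Now Lemma~\ref{lem:two} applies.

\medskip
Assign each stale moment $(p,t)$, with its $u$ and $q_1$, to a peak $q$ kept by its group such that $s_q\ge s_{q_1}$ and $U_q\cap U_{q_1}\ne\emptyset$. By~\eqref{eq:sponsor} we have $q\preceq p$. Moreover, $\delta(u,q)\le9s_{q_1}+2s_q\le11s_q$. Let $B_q$ be the set of nodes within $\delta$-distance $12s_q$ of $q$. It contains both ends of an arc of $E(p,t)$. So the moat of $p$ meets $B_q$ at time $t$, but does not contain it.

Fix a group, its leader $g$, and a peak $q$ which it keeps. Since $q$ is finished for a member of the group,
\begin{equation}\label{eq:deep}
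h(g)-h(q)>72s_q.
\end{equation}
We distinguish three kinds of moments assigned to $q$.

\begin{description}
\item[Case 1:] $t\ge24s_q$. Let $(p,t)$ and $(p',t')$ be two such moments with $t\le t'$. As $t+24s_q\le2t<\tau_p$, the moat of $p$ keeps growing and contains $B_q$ at time $t+24s_q$. Put $t^*=\max\{t',t+24s_q\}$. Then, $t^*\le2t'<\tau_{p'}$. At time $t^*$ the components containing $p$ and $p'$ have tops above $q$ and have intersecting moats. So they coincide.

If $t^*=t'$, the moat of $p'$ contains $B_q$ at time $t'$, a contradiction. Thus, $t'<t+24s_q=t^*$. Both $p$ and $p'$ are still tops at time $t^*$, so $p=p'$. Hence, the moments of this case have total duration at most $24s_q$.

\item[Case 2:] $t<24s_q$. Since all radii are at most $t$, the component of $p$ has a member $p'$ whose ray contains a node $u'$ with $\delta(u',q)<35s_q$.
\begin{description}
\item[Case 2.1:] $p'$ is above $q$. By~\eqref{eq:deep} and (P2),
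\[
72s_q<D_{p'}+\bigl(h(p')-h(x_{p'})\bigr)+\bigl(h(u')-h(q)\bigr)<74s_{p'}+35s_q,
\]
so $s_q<2s_{p'}$. Suppose that the group has two such members $p'$ and $p''$, where $p'$ is scanned later. They are comparable, and $\delta(p',p'')\le D_{p'}+70s_q<212s_{p'}$. This contradicts (P1). So $p'$ is unique. At any time it lies in one component. Hence, these moments also have total duration at most $24s_q$.

\item[Case 2.2:] $p'$ is not above $q$. The lowest common ancestor of the layers of $u'$ and $q$ lies on the path from the layer of $x_{p'}$ upwards, and it has height less than $h(q)+35s_q$. The layer of $p'$ is on the same path, strictly below this ancestor. By~\eqref{eq:deep}, $D_{p'}>37s_q>t$. We charge the moment to $p'$. Over all $q$ together, $p'$ is charged for at most one moment at each time, and only at times less than $D_{p'}$. If components are singletons, then $p'=p\succeq q$ and this case does not occur.
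\end{description}
\end{description}
Together with Claims 1 and 2 we obtain $\frac12\sum_p\tau_p\le4L+48\cdot4L+\sum_pD_p$, where the last term is absent for singleton components.
\end{proof}

\begin{lem}\label{lem:depth}
We have $\sum_pD_p\le72\cdot392\,L$.
\end{lem}
\begin{proof}
Take singleton components, $\tau_p=D_p/72\le s_p$ and $r_p(t)=\min\{t,\tau_p\}$. Conditions (M1) and (M3) are clear. For (M2), let $p$ and $p'$ be comparable members of a group, where $p$ is scanned later. Then, $D_{p'}\le D_p$, and (P1) gives
\[
d(p,p')>\beta s_p-D_p\ge2s_p\ge\tau_p+\tau_{p'}.
\]
Now apply the second statement of Proposition~\ref{prop:moat}.
\end{proof}

Consequently, any choice of moat processes has $\sum_p\tau_p=O(L)$.

\subsection{Connecting the peaks}
On each group we run the following process. We start with singleton components and radii zero. A component with top $p$ is \emph{active} if all its members $p'$ satisfy $d(p,p')+r_{p'}<s_p$. Whenever two peaks violate (M2), we join them by an edge, whose length is their label distance, and merge their components. As long as (M2) holds, the radii in all active components grow at rate one. We stop when no component is active.

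Only components with comparable tops are merged, so (M1) is preserved. Let $\tau_p$ be the time at which $p$ stops being the top of an active component. It never becomes one again. Hence, this is a moat process. Each component is spanned by a tree of added edges.

\begin{lem}\label{lem:connect}
Let $Z$ be a component which is inactive at some stage. We can compute a set of at most $\sum_{p\in Z}(D_p+10\beta\tau_p)$ arcs in which every peak of $Z$ reaches a target that was created before this peak.
\end{lem}
\begin{proof}
We use induction on $|Z|$ and the pruning argument of~\cite{gw}. Consider the process until $Z$ is first an inactive component. Let $p$ be its top, and let $w\in Z$ satisfy $d(p,w)+r_w\ge s_p$.

Start with the tree on $Z$. Suppose that a component $Z'$, inactive at an earlier stage, contains neither $p$ nor $w$, and that exactly one edge of the current tree leaves it. Then, delete $Z'$ from the tree. Repeat this as long as possible. Let $J$ be the remaining tree, and put $Y=\sum_{p'\in V(J)}\tau_{p'}$.

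Let $A(t)$ be the number of active components which meet $J$ at time $t$. Their tops lie in $J$. Indeed, the lifetimes in a deleted set $Z'$ have ended when $Z'$ becomes inactive, and until then the components of its members are subsets of $Z'$. Thus, $\int A(t)\,dt\le Y$. In particular, $r_w\le Y$.

Contract in $J$ the components of time $t$. We obtain a tree in which at most two leaves are inactive, namely those containing $p$ or $w$. So the degrees of its active vertices sum to at most $2A(t)$. The length of an edge is at most the sum of the radii of its ends at the time it was added. Therefore, $J$ has length at most $\int2A(t)\,dt\le2Y$. It follows that $s_p\le d(p,w)+r_w\le3Y$.

We raise each $p'\in V(J)$ vertically to the layer of $p$, which takes at most $D_{p'}$ arcs. We draw $J$ in this layer, directed towards $p$, and buy the exit path of $p$. These two steps take at most $2Y+9\beta Y\le10\beta Y$ arcs. The exit path ends in a target created before $p$, and $p$ is the first-scanned member of $Z$. The maximal deleted sets partition $Z\setminus V(J)$, and we treat them by induction.
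\end{proof}

\begin{prop}\label{prop:unit}
There is an absolute integer constant $c_1$ such that, in every unit instance, we can compute in polynomial time a set of at most $c_1(L+|K|)$ arcs in which every terminal reaches an anchor.
\end{prop}
\begin{proof}
Take the exit paths of the selected stationary candidates, and apply Lemma~\ref{lem:connect} to the final components of all groups. Then, every target which is not an anchor reaches an older target, and hence an anchor. Join each terminal $x$ to the target of $(x,1)$ by at most $\beta+2$ arcs. The bound follows from Lemmas~\ref{lem:stat} and~\ref{lem:depth} and Proposition~\ref{prop:moat}. The numbers of candidates, merges and deactivations are polynomial.
\end{proof}

\subsection{Lifting the restriction to unit lengths}\label{sec:unit}

\begin{thm}\label{thm:round}
There is an absolute constant $c_0$ with the following property. Let $T$ be a rooted tree with non-negative edge lengths and let $X$ be a finite metric space. Suppose that the head of every free arc of $T\times X$, if there are any, is a terminal. Then, from a solution to Formulation~\ref{form:flow} of cost $L$ we can compute, in deterministic polynomial time, a feasible arc set of length at most $c_0L$.
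\end{thm}
\begin{proof}
If $L=0$, return the support. Otherwise, we may assume $y\le1$. Let $m$ be the number of arcs, so that $|K|\le2m$, and put $M=4c_1m+1$. Replace the length $c$ of each edge of $T$, and of each edge of the complete graph on $X$, by $\min\{\lfloor cm/L\rfloor+1,M\}$. Subdivide these edges into edges of length one, and let free arcs become free paths. This is a unit instance of polynomial size, in which $y$ induces a solution of cost at most $2m$.

Proposition~\ref{prop:unit} gives at most $4c_1m$ arcs. Add all free arcs. From an anchor we can follow free arcs to a strictly higher terminal or to the stem. Hence, by induction from the top, every terminal reaches $o$ or a node of the stem with label $z_0$.

Contract the stem into the root. On each subdivided edge, keep the unit edge which carries the fewest non-free arcs of our solution, and contract the others. The image of the solution is feasible in $T\times X$, and its rounded length is at most $4c_1m<M$. So it uses no non-free arc of rounded length $M$. Thus, its true length is at most $(L/m)\cdot4c_1m=4c_1L$.
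\end{proof}

\section{A constant-factor approximation for the deep coalescence parsimony problem on species trees}\label{sec:dcp}
Theorem~\ref{thm:round} and Proposition~\ref{prop:arcs} immediately approximate the TLP on a species tree. In the DCP the first lineage of each branch costs nothing. So we must not add a second lineage where the relaxation uses hardly more than one.

We need one device here and in the next section. Order the two children of each inner vertex of the species tree. Let $P_v$ be the path which goes from $v$ to its left child, and then always to the right child, until it ends in a leaf. For a leaf $v$, the path $P_v$ is trivial. These paths are edge-disjoint, and each vertex lies on at most two of them.

\begin{thm}\label{thm:dcp}
The DCP on binary species trees, with any metric and any costs $\alpha_e\ge0$, has a deterministic polynomial-time constant-factor approximation algorithm.
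\end{thm}
\begin{proof}
For each vertex $v$, choose a terminal $x(v)$ in the leaf at the end of $P_v$, and let $z_v$ be its label. Solve Formulation~\ref{form:flow} with goal $(\rho,z_\rho)$. Let $\ell_e\ge1$ be the total capacity of the vertical arcs on edge $e$. Let $L$ be the horizontal cost of the solution plus $\sum_e\alpha_e(\ell_e-1)$. This differs from the objective function by a constant, so $L\le3\OPT$ by Proposition~\ref{prop:arcs}.

For $v\ne\rho$, let $\nu_v$ be the distribution of the label with which the random flow path $\pi_{x(v)}$ leaves layer $v$. The quantity $\sum_z\nu_v(z)d(z_v,z)$ is at most the horizontal cost in the layers of $P_v$. Hence, these quantities sum to at most $2L$.

Call an edge $e=(u,v)$ \emph{thin} if $\ell_e<3/2$. For each thin edge and each $z\ne z_v$, add capacity $\nu_v(z)$ to the arcs $(v,z)\to(v,z_v)$ and $(u,z_v)\to(u,z)$. This costs at most $4L$. Then, delete the thin edges. Each remaining subtree, with root $w$, defines an instance with goal $(w,z_w)$. Its terminals are the original terminals in it, and the nodes $(u,z_v)$ for the thin edges $(u,v)$ which leave it.

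Each of these terminals can send a unit of flow to layer $w$ along some $\pi_x$. The terminal $(u,z_v)$ first uses the added arcs and then follows $\pi_{x(v)}$. If $w=\rho$, the flow reaches the goal. Otherwise, the edge entering $w$ is thin. The exit distribution of $\pi_x$ and the distribution $\nu_w$ are both bounded by capacities of total less than $3/2$. So they overlap in mass more than $1/2$, and this mass reaches the goal through the added arcs. Thus, doubling the capacities gives solutions to all instances.

On an edge which is not thin we have $\ell_e\le3(\ell_e-1)$. So the instances have total fractional cost at most $2(3L+4L)=14L$. Round each of them by Theorem~\ref{thm:round}, and add the single arc $(v,z_v)\to(u,z_v)$ for each thin edge $(u,v)$. These last arcs cost nothing in the DCP. By Proposition~\ref{prop:arcs}, we obtain a gene history of value at most $14c_0L\le42c_0\OPT$.
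\end{proof}

\section{An approximation algorithm for the duplication-loss parsimony problem}\label{sec:dlp}
In the DLP, arbitrarily many lineages can pass a vertex of the species tree without cost, as long as they all speciate there. We first build a forest which decides the speciations. Its lineages then serve as free arcs when we connect the forest.

\begin{thm}\label{thm:dlp}
The DLP on binary species trees, with any metric and costs $c_D,c_L>0$, has a deterministic polynomial-time approximation algorithm of factor $O(\max\{c_D/c_L,c_L/c_D\})$.
\end{thm}
\begin{proof}
It suffices to prove a constant factor when both costs equal $\omega=\min\{c_D,c_L\}$. By Lemma~\ref{lem:lift}, there is a DL-history $(G,C',\mu)$ with states in $X$ and of cost $W\le2\OPT$. Let $A_v^*$ be the set of its vertices which are mapped to $v$ and are not duplications. Let $F_v$ be the set of its edges whose lower end is mapped to $v$. For an edge $(u,v)$ of the species tree, $F_v$ is a forest with roots in $A_u^*$ and leaf set $A_v^*$.

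\medskip
\noindent\textbf{Step 1: the forest of speciations.} For two finite families $A,A'$ of states, let $\Delta(A,A')$ be the minimum, over all partial matchings between them, of the total distance of the matched pairs plus $\omega$ per unmatched element. Composing matchings shows that $\Delta$ satisfies the triangle inequality. Match the root of each tree of $F_v$ with one of its leaves. Then, every unmatched element corresponds to its own loss or duplication. Hence, $\sum_{(u,v)}\Delta(A_u^*,A_v^*)\le W$.

Label each leaf of the species tree by its set of genes. By dynamic programming, compute a lifted labeling $(A_v)$ of minimum $\Delta$-length. Its length is at most $2W$ by Lemma~\ref{lem:lift}. The labelings $(A_v)$ and $(A_v^*)$ agree on the leaves. So the triangle inequality along the paths $P_v$ gives
\begin{equation}\label{eq:close}
\sum_v\Delta(A_v,A_v^*)\le3W.
\end{equation}
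Use the identity matching on each edge along which a label is copied, and an optimal matching on every other edge. Regard the sets $A_v$ as disjoint. Together with the matchings they form a forest $F$ with leaf set $\Gamma$, whose inner vertices are speciations and losses. Its score and its losses together cost at most $2W$.

We call the roots of $F$ \emph{orphans}. They occur only at the upper ends of maximal copy paths, where a single vertex counts as a path. At most $2W/\omega$ orphans lie outside $A_\rho$. Moreover, $|A_\rho|-1\le W/\omega$, because in $G$ the genes of one species are separated by duplications.

\medskip
\noindent\textbf{Step 2: the connection instance.} Give every edge of the species tree the length $\omega$, and choose any goal label $z_0\in X$. For each edge $(u,v)$ and each non-orphan $a\in A_v$, declare the arc $(v,C(a))\to(u,C(a))$ free. The terminals are the heads of the free arcs and all nodes $(v,C(a))$ with $a\in A_v$. Consider the following arcs.
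\begin{enumerate}
\item Take the free arcs. For each matched pair $a\in A_v$, $a'\in A_u$ on an edge $(u,v)$, take the arc $(u,C(a))\to(u,C(a'))$. This costs at most $2W$.
\item For each edge $(u,v)$, draw $F_v$ in layer $u$, directed towards its roots. Draw $F_\rho$ in layer $\rho$, and join the state of the root of $G$ to $z_0$. This costs at most $2W$.
\item For $v\ne\rho$, fix an optimal matching between $A_v^*$ and $A_v$. If $b\in A_v^*$ is matched to a non-orphan $a$, take the arc $(v,C'(b))\to(v,C(a))$. Otherwise, take the vertical arc leaving $(v,C'(b))$. By~\eqref{eq:close} and the bound on orphans, this costs at most $5W$.
\item For each maximal copy path with upper end $w$, draw in layer $w$ the forests $F_v$ of all its other vertices $v$. This costs at most $W$.
\end{enumerate}
This arc set is feasible, by induction from the root downwards. In layer $v$, the non-orphans reach elements of $A_u$ by~1. The elements of $A_v^*$ reach a non-orphan, an element of $A_u^*$ or the goal by~2 and~3. The orphans reach their ancestors in $A_v^*$ by~4. Thus, solving Formulation~\ref{form:flow} and applying Theorem~\ref{thm:round} yields a feasible arc set of length at most $10c_0W$.

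\medskip
\noindent\textbf{Step 3: the history.} Within this arc set choose a tree directed towards the goal. Follow it from the node of each orphan until it first meets an anchor or the goal. These paths contain no free arc. Attach their union to $F$ above the orphans. If a path ends in an anchor $(v,z)$, join it to $F$ by subdividing the edge above a non-orphan of $A_v$ with state $z$. The new vertex has state $z$ and is mapped to $v$.

Every orphan now leads to a strictly higher orphan or to the goal. So we have a tree. Let each added vertical arc end in a loss vertex of its own, resolve vertices with more than two children, and suppress vertices whose only child is in the same layer. The result is a DL-history. Its branching vertices outside $F$ are duplications, and their number is the number of orphans minus one. Hence, its cost is at most $2W+10c_0W+3W=O(\OPT)$.
\end{proof}

\section{Lifting the restriction to species trees}\label{sec:net}
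We give two reductions from networks to trees. The first allows any reticulation depth, and the second allows any level.

\begin{thm}\label{thm:net}
Let $N$ be a binary network of level $k$ and reticulation depth $r$. For any metric and any costs $\alpha_e\ge0$, the TLP on $N$ has
\begin{enumerate}
\item a deterministic $O(k+1)$-approximation in polynomial time;
\item a deterministic $O(2^r)$-approximation in time polynomial in $2^r$ and the input size.
\end{enumerate}
Both statements hold for the DCP if $N$ is tree-child, all $\alpha_e\le1$, and any two genes are at distance at least one.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:arcs}, $N\times X$ contains a feasible tree $A$ of length at most $3\OPT$.

For the first statement, let $T$ be a spanning tree of $N$ which consists of shortest paths from $\rho$ with respect to $\alpha$. By Theorem~\ref{thm:round}, it suffices to show that $T\times X$ has a feasible arc set at most $k+1$ times as long as $A$.

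Let $e=(u,v)$ be an edge outside $T$, and let $b$ be the source of its biconnected component. Every path from $\rho$ to $v$ contains $b$. Let $A_e$ be the union of the subpaths of $A$ which start with a vertical arc on $e$ and end on first reaching layer $b$. For a node $g$ of $A_e$, let $\ell(g)$ be the vertical length of its path to layer $b$. Let $\phi$ be the length of the path from $b$ to $v$ in $T$.

Copy $A_e$ onto this path by moving each node $g$, with its label, to the lowest point at distance $\min\{\ell(g),\phi\}$ from $b$. The starting nodes stay in layer $v$, because they have $\ell(g)\ge\phi$. The final nodes reach layer $b$ at no cost. No arc gets longer. Some of the new points subdivide edges of $T$. On each such edge we keep the least used segment and contract the others, which does not increase the length.

These copies, together with the arcs of $A$ in $T\times X$, are feasible. Indeed, each node of $A$ still reaches a later node of its path in $A$. The tail of an arc of $A_e$ lies in a layer whose incoming edges belong to the biconnected component of $e$. So each arc is copied at most $k$ times.

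For the second statement, let $\MUL(N)$ be the tree whose vertices are the directed paths of $N$ starting in $\rho$~\cite{huber}. Its edges inherit the costs $\alpha_e$. Each vertex of $N$ has at most $2^r$ copies. Recording for each node of $A$ its route to the goal maps $A$ into $\MUL(N)\times X$, without changing its length. Solve Formulation~\ref{form:flow} on this product, where the unit flow of a gene may start in any of the copies of its terminal. The optimal value is at most $3\OPT$. For each gene, some copy sends at least $2^{-r}$. Make this copy the terminal, multiply all capacities by $2^r$, apply Theorem~\ref{thm:round}, and project the result to $N\times X$.

Finally, a binary, tree-child network with at most $n$ leaves has at most $n-1$ reticulations~\cite{cardona}, and therefore fewer than $5n$ edges. Walking around the tree of a gene history $H$ visits all genes. So $2\score(H)\ge n$ if any two genes are at distance at least one. If also all $\alpha_e\le1$, then $\sum_e\alpha_e\le10\score(H)$. Hence, the objective values of $H$ in the DCP and the TLP are within a factor $11$.
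\end{proof}

For example, the last statement covers an alignment of pairwise distinct sequences, with unit cost per substitution and per extra lineage. In this setting the DCP has a constant-factor approximation on the binary, tree-child networks of reticulation depth one studied in~\cite{frohn}, and on those of any other fixed depth.

\section{Conclusion and future research}\label{sec:end}
On a binary species tree, the most parsimonious gene tree can be approximated within a constant factor for every metric, both under deep coalescence and under duplication and loss with costs of bounded ratio. Unless P${}={}$NP, neither problem has a polynomial-time approximation scheme. Thus, adding the species tree to maximum parsimony does not change the order of its approximability.

Three questions remain. First, our constants were chosen to keep the proofs short, and the resulting value of $c_0$ exceeds $10^9$. We have not implemented the algorithms. It would be useful to know the true integrality gap of Formulation~\ref{form:flow} on species trees, and how well the relaxation performs as a lower bound on real gene families.

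Secondly, the factor in Theorem~\ref{thm:dlp} grows with the ratio of the two costs. We do not know whether this is necessary. In particular, the theorem says nothing when losses are free.

Finally, our rounding controls the total price of the lineages, but not their number on each branch. A constant-factor approximation under a hard bound on this number, with the bound being part of the input, would be a natural next step towards parental parsimony for alignments.

\begin{thebibliography}{99}\small
\bibitem{bkkr} R.~Bar-Yehuda, E.~Kantor, S.~Kutten, D.~Rawitz. Growing half-balls: minimizing storage and communication costs in CDNs. In \emph{Proc.\ ICALP}, 2012.
\bibitem{bo} T.~Bosman, N.~Olver. Improved approximation algorithms for inventory problems. arXiv:1912.00101, 2019.
\bibitem{cardona} G.~Cardona, F.~Rossell\'o, G.~Valiente. Comparison of tree-child phylogenetic networks. \emph{IEEE/ACM Trans.\ Comput.\ Biol.\ Bioinform.} 6 (2009), 552--569.
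\bibitem{chm} M.~Charikar, D.~Halperin, R.~Motwani. The dynamic servers problem. In \emph{Proc.\ SODA}, 1998.
\bibitem{docker} J.~D\"ocker, S.~Linz, K.~Wicke. Bounding the softwired parsimony score of a phylogenetic network. arXiv:2405.19587, 2024.
\bibitem{frt} J.~Fakcharoenphol, S.~Rao, K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J.\ Comput.\ Syst.\ Sci.} 69 (2004), 485--497.
\bibitem{frohn} M.~Frohn. The parental parsimony problem on binary, tree-child phylogenetic networks. arXiv:2606.26919, 2026.
\bibitem{gw} M.~X.~Goemans, D.~P.~Williamson. A general approximation technique for constrained forest problems. \emph{SIAM J.\ Comput.} 24 (1995), 296--317.
\bibitem{goodman} M.~Goodman, J.~Czelusniak, G.~W.~Moore, A.~E.~Romero-Herrera, G.~Matsuda. Fitting the gene lineage into its species lineage, a parsimony strategy illustrated by cladograms constructed from globin sequences. \emph{Syst.\ Zool.} 28 (1979), 132--163.
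\bibitem{huber} K.~T.~Huber, V.~Moulton. Phylogenetic networks from multi-labelled trees. \emph{J.\ Math.\ Biol.} 52 (2006), 613--632.
\bibitem{ijs} L.~van Iersel, M.~Jones, C.~Scornavacca. Improved maximum parsimony models for phylogenetic networks. \emph{Syst.\ Biol.} 67 (2018), 518--542.
\bibitem{kk} E.~Kantor, S.~Kutten. Optimal competitiveness for the rectilinear Steiner arborescence problem. arXiv:1504.08265, 2015.
\bibitem{kelk} S.~Kelk, F.~Pardi, C.~Scornavacca, L.~van Iersel. Finding a most parsimonious or likely tree in a network with respect to an alignment. \emph{J.\ Math.\ Biol.} 78 (2019), 527--547.
\bibitem{kt} J.~Kleinberg, \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J.\ ACM} 49 (2002), 616--639.
\bibitem{li} S.~Li, B.~Laekhanukit. Polynomial integrality gap of flow LP for directed Steiner tree. arXiv:2110.13350, 2021.
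\bibitem{maddison} W.~P.~Maddison. Gene trees in species trees. \emph{Syst.\ Biol.} 46 (1997), 523--536.
\bibitem{generax} B.~Morel, A.~M.~Kozlov, A.~Stamatakis, G.~J.~Sz\"oll\H{o}si. GeneRax: a tool for species-tree-aware maximum likelihood-based gene family tree inference under gene duplication, transfer, and loss. \emph{Mol.\ Biol.\ Evol.} 37 (2020), 2763--2774.
\bibitem{ns} V.~Nagarajan, C.~Shi. Approximation algorithms for inventory problems with submodular or routing costs. \emph{Math.\ Program.} 160 (2016), 225--244.
\bibitem{tera} C.~Scornavacca, E.~Jacox, G.~J.~Sz\"oll\H{o}si. Joint amalgamation of most parsimonious reconciled gene trees. \emph{Bioinformatics} 31 (2015), 841--848.
\bibitem{trevisan} L.~Trevisan. When Hamming meets Euclid: the approximability of geometric TSP and Steiner tree. \emph{SIAM J.\ Comput.} 30 (2000), 475--485.
\bibitem{wjl} L.~Wang, T.~Jiang, E.~L.~Lawler. Approximation algorithms for tree alignment with a given phylogeny. \emph{Algorithmica} 16 (1996), 302--315.
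\bibitem{treefix} Y.-C.~Wu, M.~D.~Rasmussen, M.~S.~Bansal, M.~Kellis. TreeFix: statistically informed gene tree error correction using species trees. \emph{Syst.\ Biol.} 62 (2013), 110--120.
\bibitem{yu} Y.~Yu, R.~M.~Barnett, L.~Nakhleh. Parsimonious inference of hybridization in the presence of incomplete lineage sorting. \emph{Syst.\ Biol.} 62 (2013), 738--751.
\end{thebibliography}
\end{document}
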